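\documentclass[a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\re}{Re}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}
\title{A Short Proof of the Generalised Rank-Constrained Approximation Theorem for Hilbert--Schmidt Operators}
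\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Carere and Lie (2024) solved the problem
\[
  \min\{\norm{M-BXC}_{L_2}:\ \dim\ran X\leq r\}
\]
for a Hilbert--Schmidt operator $M$ and bounded operators $B,C$ between separable Hilbert spaces. We give a short, self-contained proof of their theorem. It rests on one identity, which writes the squared error as a constant plus four nonnegative terms. The spectral theorem is the only substantial result quoted. In particular, we do not assume the Eckart--Young theorem. One implication in the original statement, the necessity of the uniqueness condition, can fail when the range of $B$ is not closed. We give a counterexample, prove the exact uniqueness criterion, and prove all the other assertions under the original hypotheses.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Given linear operators $M$, $B$, $C$ and an integer $r\geq1$, the generalised rank-constrained approximation problem is
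\begin{align}
  \label{eqn:informal}
  \min\{\norm{M-BXC}_{L_2}:\ \dim\ran X\leq r\},
\end{align}
where $\norm{\cdot}_{L_2}$ is the Hilbert--Schmidt norm. For matrices it was solved by Sondermann \cite{sondermann} and by Friedland and Torokhti \cite{ft}. Carere and Lie \cite[Theorem 3.2]{cl} treat separable Hilbert spaces. There the ranges of $B$ and $C$ need not be closed, so that minimisers may be unbounded or may not exist.

Their proof compares the minimisers of \eqref{eqn:informal} with the best rank-$r$ approximations of a compression $N$ of $M$, and transfers optimality in each direction. We compute the optimal value first. Up to constants, both squared errors are given by one function $J$, which is visibly nonnegative and has infimum zero in both problems. Solving either problem then means solving $J=0$, and the zeros of $J$ can be read off.

\subsection{Contributions of this work}
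\begin{itemize}
\item In Section \ref{sec:main} we prove the theorem from the identity \eqref{eqn:identity} and one family of trial operators. These take the place of the four-block decomposition \cite[Lemma 3.6]{cl} and the comparison arguments of the four-part \cite[Lemma 3.7]{cl}. They also cover three facts that are used without proof in \cite{cl}: the Eckart--Young theorem, its converse, and the uniqueness criterion for truncated singular value decompositions (SVDs).
\item The same trial operators show that the existence condition is necessary. In \cite{cl} this is deduced from Lemma 3.7(ii), whose proof chooses an element of the set that is to be shown nonempty. Completing that argument requires the separate construction in \cite[Section 3.2]{cl}.
\item In Section \ref{sec:claim} we show that the `only if' part of the uniqueness assertion in \cite[Theorem 3.2]{cl} is false in general. Theorem \ref{thm:main} gives a necessary and sufficient condition, which reduces to the original one when $B$ has closed range.
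\end{itemize}

\subsection{Related literature}
The only earlier proof in this generality that we know of is that of \cite{cl}. For matrices, a short proof is given by Li and Lim \cite[Section 2.1]{lilim}; see also \cite[Example 3.18]{np} and, for $C=I$, \cite{rv}. These arguments invert the nonzero singular values of $B$ and $C$ and then quote the Eckart--Young theorem, so the question of attainment does not arise. H\'eas and Herzet \cite{hh} consider $B=I$ and Hilbert--Schmidt $C$, again by reduction to that theorem. They write the solution with a projector onto leading singular vectors, as is done in reduced rank regression \cite{izenman}, and we use this form too.

The ingredients of our proof are known. Lemma \ref{lemma:identity} is the theorem of Schmidt \cite{schmidt} and Eckart--Young \cite{ey} together with its equality case. We prove it by writing the standard argument for Ky Fan's maximum principle \cite{fan} as an identity; see \cite{ow} for repeated eigenvalues and \cite[Section 3.2.2]{swz} for Hilbert spaces. From \cite{cl} we take the setting, the minimality property, the observation \eqref{eqn:recover}, and the idea of approximating singular vectors by elements of $\ran B$. Our contribution is the shorter route through these ingredients, together with the counterexample and the corrected criterion, which we have not seen elsewhere.

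\subsection{Notation}
Hilbert spaces are separable, and either all real or all complex. We write $\B(\cH,\cK)$ for the bounded operators, $L_2(\cH,\cK)$ for the Hilbert--Schmidt operators, and $\B_{00,r}(\cH,\cK)$ for the bounded operators of rank at most $r$. The orthogonal projector onto a closed subspace $E$ is $P_E$, the Moore--Penrose inverse of $A$ is $A^\dagger$, and $k\otimes h$ is the map $\langle\cdot,h\rangle k$.

\subsection{Outline}
Section \ref{sec:claim} recalls the statement of \cite{cl} and gives the counterexample. Section \ref{sec:main} contains the theorem and its proof. Appendix \ref{sec:fa} lists the textbook facts that we use.

\section{The original statement and a counterexample}
\label{sec:claim}
The following hypotheses are those of \cite[Setting 3.1]{cl}.

\begin{setting}
\label{setting:main}
Fix an integer $r\geq1$, Hilbert spaces $\cH_1,\dots,\cH_4$, and operators $M\in L_2(\cH_1,\cH_4)$, $B\in\B(\cH_3,\cH_4)$, $C\in\B(\cH_1,\cH_2)$. Put
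\[
  N\coloneqq P_{\overline{\ran B}}\,M\,P_{\ker C^\perp},
\]
and let $\sigma_1\geq\sigma_2\geq\dots$ be the nonzero singular values of $N$, followed by zeros if $N$ has finite rank. Let $\cX_r$ be the set of linear, possibly unbounded, operators $X:\dom X\subset\cH_2\to\cH_3$ with
\[
  \dom X\supset\dom C^\dagger,\qquad \dim\ran X\leq r,\qquad BXC\in L_2(\cH_1,\cH_4).
\]
Let $\cY_r$ be the set of those minimisers $Y$ of $\norm{N-Y}_{L_2}$ over all of $\B_{00,r}(\cH_1,\cH_4)$ that satisfy $\ran Y\subset\dom B^\dagger$.
\end{setting}

By a \emph{solution} we mean a minimiser for
\begin{align}
  \label{eqn:problem}
  \min\{\norm{M-BXC}_{L_2}:\ X\in\cX_r\}.
\end{align}
A solution is \emph{minimal} if
\begin{align}
  \label{eqn:minimal}
  X=P_{\ker B^\perp}XP_{\overline{\ran C}}\quad\text{on }\dom X.
\end{align}
We say that \emph{uniqueness holds} if all minimal solutions agree on $\dom C^\dagger$.

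\medskip\noindent
\textbf{Statement} of \cite[Theorem 3.2]{cl}. A solution exists if and only if $\cY_r\neq\emptyset$. If so, then $B^\dagger YC^\dagger$ is a minimal solution for every $Y\in\cY_r$, and uniqueness holds if and only if
\begin{align}
  \label{eqn:gap}
  N\in\B_{00,r}(\cH_1,\cH_4)\qquad\text{or}\qquad\sigma_r>\sigma_{r+1}.
\end{align}

When \eqref{eqn:gap} fails, $N$ has many best rank-$r$ approximations. However, it can happen that exactly one of them maps into $\dom B^\dagger$.

\begin{example}
\label{ex:counter}
Let all four spaces be $\ell^2$, with standard basis $(f_n)_{n\geq1}$. Take $r=1$, $C=I$ and $Bf_n=n^{-1}f_n$. Let $w$ be the unit vector in the direction of $\sum_{n\geq2}n^{-1}f_n$, and let $M$ be the orthogonal projector onto $\Span\{f_1,w\}$. Since $\ran B$ is dense, $N=M$. Thus $\sigma_1=\sigma_2=1$ and \eqref{eqn:gap} fails.

We have $f_1\in\ran B$, whereas $w\notin\ran B$ because $(0,1,1,\dots)\notin\ell^2$. Hence $\ran M\cap\ran B=\Span\{f_1\}$. For $X\in\cX_1$, write $BX=y\otimes z$ with a unit vector $y\in\ran B$ and $z\in\ell^2$. Then
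\[
  \norm{M-BX}_{L_2}^2=2-2\re\langle z,My\rangle+\norm{z}^2=2-\norm{My}^2+\norm{z-My}^2\geq1.
\]
Equality holds exactly when $z=My=y$, that is, when $BX=f_1\otimes f_1$. As $B$ is injective, $X=f_1\otimes f_1$ is the only solution. It is minimal, since both projectors in \eqref{eqn:minimal} are the identity. So uniqueness holds without \eqref{eqn:gap}.
\end{example}

\section{Optimal approximations for Hilbert--Schmidt operators}
\label{sec:main}
We state the theorem in Section \ref{subsec:statement}, prove it in Section \ref{subsec:proof}, and record a by-product in Section \ref{subsec:error}.

\subsection{Formulation of the result}
\label{subsec:statement}
By the spectral theorem, $\cH_4$ has an orthonormal basis $(u_i)_i$ with $NN^*u_i=\lambda_iu_i$ and $\lambda_i\geq0$. The nonzero $\lambda_i$ are the nonzero $\sigma_j^2$, counted with multiplicity. Put $\tau\coloneqq\sigma_r^2$ and
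\[
  U\coloneqq\Span\{u_i:\ \lambda_i>\tau\},\qquad
  V\coloneqq\Span\{u_i:\ \lambda_i\geq\tau,\ \lambda_i>0\}.
\]
Then $\dim U<r$, $\dim V<\infty$ and $U\subset V\subset\ran N\subset\overline{\ran B}$. If $\tau>0$, then $\dim V\geq r$. If $\tau=0$, then $U=V=\ran N$, because $N^*u_i=0$ whenever $\lambda_i=0$.

\begin{theorem}
\label{thm:main}
In Setting \ref{setting:main}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item\label{item:existence} Problem \eqref{eqn:problem} has a solution if and only if $\cY_r\neq\emptyset$.
\item\label{item:formula} For every $Y\in\cY_r$, the operator $\hat X\coloneqq B^\dagger YC^\dagger$ has domain $\dom C^\dagger$ and is a minimal solution. Every minimal solution agrees with such an operator on $\dom C^\dagger$.
\item\label{item:uniqueness} Let $\cY_r\neq\emptyset$. Then uniqueness holds if and only if
\begin{align}
  \label{eqn:criterion}
  \dim(V\cap\ran B)\leq r.
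\end{align}
Condition \eqref{eqn:gap} implies \eqref{eqn:criterion}, and the two are equivalent if $V\subset\ran B$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to the original statement]
Theorem \ref{thm:main} contains every assertion of \cite[Theorem 3.2]{cl} except the implication refuted by Example \ref{ex:counter}. If $\ran M\subset\dom B^\dagger$, then $V\subset\ran N\subset\ran B$, and we obtain that implication as well. In particular, the original statement follows in full whenever $B$ has closed range, and hence for matrices.
\end{remark}

\subsection{Proof of the result}
\label{subsec:proof}
Call a subspace $E$ \emph{leading} if $U\subset E\subset V$ and $\dim E=\min\{r,\dim V\}$. Such subspaces exist, since $\dim U<r$. With $\Delta\coloneqq\sigma_1^2+\dots+\sigma_r^2$, define
\[
  J(Y)\coloneqq\norm{Y}_{L_2}^2-2\re\langle N,Y\rangle_{L_2}+\Delta,\qquad Y\in\B_{00,r}(\cH_1,\cH_4).
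\]

\begin{lemma}
\label{lemma:identity}
We have $J\geq0$. The zeros of $J$ are the operators $P_EN$ with $E$ leading, and for these $\ran P_EN=E$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lemma:identity}]
Given $Y$, let $(e_j)_j$ be an orthonormal basis of $E\coloneqq\ran Y$. The numbers $t_i\coloneqq\norm{P_Eu_i}^2=\sum_j|\langle e_j,u_i\rangle|^2$ lie in $[0,1]$ and satisfy
\[
  \sum_it_i=\dim E,\qquad \sum_i\lambda_it_i=\sum_j\norm{N^*e_j}^2=\norm{P_EN}_{L_2}^2.
\]
Since $\langle N,Y\rangle_{L_2}=\langle P_EN,Y\rangle_{L_2}$, completing the square gives $J(Y)=\norm{Y-P_EN}_{L_2}^2+\Delta-\sum_i\lambda_it_i$. Substituting $\Delta=r\tau+\sum_{\lambda_i>\tau}(\lambda_i-\tau)$, we obtain
\begin{align}
  \label{eqn:identity}
  J(Y)=\norm{Y-P_EN}_{L_2}^2+\tau(r-\dim E)+\sum_{\lambda_i>\tau}(\lambda_i-\tau)(1-t_i)+\sum_{\lambda_i<\tau}(\tau-\lambda_i)t_i.
\end{align}
All four terms are nonnegative. If $\tau>0$, they vanish exactly when $Y=P_EN$, $\dim E=r$, $U\subset E$ and $E\subset V$, respectively. If $\tau=0$, they all vanish exactly when $Y=P_EN$ and $\ran N=U\subset E$, which forces $Y=N$ and $E=U=V$. In both cases, $J(Y)=0$ implies that $Y=P_EN$ with $E$ leading. Conversely, a leading $E$ lies in $\ran N$, so $\ran P_EN=E$, and all four terms vanish for $Y=P_EN$.
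\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\ref{item:existence}\quad For $X\in\cX_r$, the operator $BXC$ has rank at most $r$ and equals $P_{\overline{\ran B}}(BXC)P_{\ker C^\perp}$. Hence $\langle M,BXC\rangle_{L_2}=\langle N,BXC\rangle_{L_2}$, and expanding the squares gives
\begin{align}
  \label{eqn:objectives}
  \norm{N-Y}_{L_2}^2=\norm{N}_{L_2}^2-\Delta+J(Y),\qquad
  \norm{M-BXC}_{L_2}^2=\norm{M}_{L_2}^2-\Delta+J(BXC).
\end{align}
Leading subspaces lie in $\overline{\ran B}$, and $\overline{\ran B}\cap\dom B^\dagger=\ran B$. So the first equation and Lemma \ref{lemma:identity} yield
\begin{align}
  \label{eqn:Yr}
  \cY_r=\{Y:\ J(Y)=0,\ \ran Y\subset\ran B\}=\{P_EN:\ E\text{ leading},\ E\subset\ran B\}.
\end{align}

Let $E$ be any leading subspace, with orthonormal basis $(e_j)_j$. For vectors $x_j\in\cH_3$, consider the trial operator $X\coloneqq(\sum_jx_j\otimes e_j)NC^\dagger$ on $\dom C^\dagger$. As $NC^\dagger C=N$, it belongs to $\cX_r$ and satisfies
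\begin{align}
  \label{eqn:trial}
  BXC-P_EN=\sum_j(Bx_j-e_j)\otimes N^*e_j.
\end{align}
Since $e_j\in\overline{\ran B}$, this finite sum can be made arbitrarily small in $L_2$. By continuity of $J$, the infimum of $J(BXC)$ over $\cX_r$ is therefore $0$. By \eqref{eqn:objectives} and \eqref{eqn:Yr}, for every $X\in\cX_r$,
\begin{align}
  \label{eqn:characterisation}
  X\text{ is a solution}\iff J(BXC)=0\iff BXC\in\cY_r.
\end{align}
In particular, $\cY_r\neq\emptyset$ if a solution exists. Conversely, let $Y=P_EN\in\cY_r$ with $E\subset\ran B$ leading, and choose $x_j=B^\dagger e_j$. The trial operator is then $\hat X=B^\dagger YC^\dagger$, and \eqref{eqn:trial} reads $B\hat XC=Y$. So $\hat X$ is a solution.

\smallskip\noindent
\ref{item:formula}\quad By \eqref{eqn:mp}, every $X\in\cX_r$ satisfies
\begin{align}
  \label{eqn:recover}
  P_{\ker B^\perp}XP_{\overline{\ran C}}=B^\dagger(BXC)C^\dagger\quad\text{on }\dom C^\dagger.
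\end{align}
For $X=\hat X$ the right-hand side is $\hat X$, so $\hat X$ is minimal. For any minimal solution $X$ the left-hand side is $X$, and $BXC\in\cY_r$ by \eqref{eqn:characterisation}.

\smallskip\noindent
\ref{item:uniqueness}\quad Put $W\coloneqq V\cap\ran B$. We can recover $E=\ran B\hat XC$ from $\hat X$. So by \ref{item:formula} and \eqref{eqn:Yr}, the minimal solutions, restricted to $\dom C^\dagger$, correspond one-to-one to the subspaces $E$ with
\[
  U\subset E\subset W,\qquad\dim E=\min\{r,\dim V\}.
\]
By assumption there is at least one. If $\dim W\leq r$, then $\dim E\geq\dim W$, so $E=W$ is the only one. Otherwise $\dim U<r<\dim W$, and there are infinitely many. Finally, \eqref{eqn:gap} fails exactly when $\sigma_r=\sigma_{r+1}>0$, so \eqref{eqn:gap} is equivalent to $\dim V\leq r$. This gives the last assertion.
\end{proof}

\begin{remark}[Truncated SVDs]
In \cite{cl} the elements of $\cY_r$ are written as truncated SVDs $(N)_r$, which agrees with \eqref{eqn:Yr}. Indeed, a leading subspace is the sum of $U$ and a subspace of the $\tau$-eigenspace of $NN^*$. The leading subspaces are thus the spans of the first $k=\min\{r,\dim V\}$ vectors $e_j$ in the various SVDs $N=\sum_j\sigma_je_j\otimes v_j$, and then $P_EN=\sum_{j\leq k}\sigma_je_j\otimes v_j$.
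\end{remark}

\subsection{Optimal error and attainment}
\label{subsec:error}
The proof also gives the minimising sequences and the optimal error that are derived separately in \cite[Sections 3.2 and 3.3]{cl}, and it makes the existence condition explicit.

\begin{corollary}
In Setting \ref{setting:main}, $\inf_{X\in\cX_r}\norm{M-BXC}_{L_2}^2=\norm{M}_{L_2}^2-\Delta$. The infimum is attained if and only if $U\subset\ran B$ and $\dim(V\cap\ran B)\geq\min\{r,\dim V\}$.
\end{corollary}

\begin{proof}
The value follows from \eqref{eqn:objectives}, since $J(BXC)$ has infimum $0$. The stated condition says that $\ran B$ contains a leading subspace, which by \eqref{eqn:Yr} means $\cY_r\neq\emptyset$.
\end{proof}

\section{Conclusion}
By \eqref{eqn:identity} and \eqref{eqn:trial}, the minimal solutions of \eqref{eqn:problem} correspond to the leading subspaces contained in $\ran B$. A solution exists when there is at least one such subspace, and it is unique when there is exactly one. Condition \eqref{eqn:gap} counts all leading subspaces, whether or not they lie in $\ran B$. This is why it is always sufficient for uniqueness, and why it is necessary when $B$ has closed range but not in general.

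\appendix
\section{Elements from functional analysis}
\label{sec:fa}
\paragraph{Hilbert--Schmidt operators.} The space $L_2(\cH,\cK)$ is a Hilbert space with $\langle S,T\rangle_{L_2}=\sum_n\langle Sh_n,Th_n\rangle$ for any orthonormal basis $(h_n)_n$ of $\cH$. It consists of compact operators, contains the bounded finite-rank operators, and is stable under composition with bounded operators. We have $\norm{T^*}_{L_2}=\norm{T}_{L_2}$ and $\norm{k\otimes h}_{L_2}=\norm{k}\norm{h}$, and $\langle S,PTQ\rangle_{L_2}=\langle PSQ,T\rangle_{L_2}$ for orthogonal projectors $P,Q$.

\paragraph{Moore--Penrose inverse.} For bounded $A$, the operator $A^\dagger$ is defined on $\dom A^\dagger\coloneqq\ran A\oplus(\ran A)^\perp$. It inverts $A|_{\ker A^\perp}$ on the first summand and vanishes on the second \cite[Section 2.1]{ehn}. Directly from this definition,
\begin{align}
  \label{eqn:mp}
  A^\dagger A=P_{\ker A^\perp},\qquad AA^\dagger=P_{\overline{\ran A}}\ \text{ on }\dom A^\dagger.
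\end{align}

\paragraph{Spectral theorem.} A compact, self-adjoint, positive operator has an orthonormal basis of eigenvectors. Its eigenvalues are nonnegative, and for each $\varepsilon>0$ only finitely many of them, counted with multiplicity, exceed $\varepsilon$ \cite[Section II.5]{conway}.

\begin{thebibliography}{99}
\bibitem{cl} G.~Carere and H.~C. Lie. Generalised rank-constrained approximations of Hilbert--Schmidt operators on separable Hilbert spaces and applications. arXiv:2408.05104, 2024.
\bibitem{conway} J.~B. Conway. \emph{A Course in Functional Analysis}. Springer, second edition, 1990.
\bibitem{ey} C.~Eckart and G.~Young. The approximation of one matrix by another of lower rank. \emph{Psychometrika}, 1:211--218, 1936.
\bibitem{ehn} H.~W. Engl, M.~Hanke, and A.~Neubauer. \emph{Regularization of Inverse Problems}. Kluwer, 1996.
\bibitem{fan} K.~Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. \emph{Proc. Natl. Acad. Sci. USA}, 35:652--655, 1949.
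\bibitem{ft} S.~Friedland and A.~Torokhti. Generalized rank-constrained matrix approximations. \emph{SIAM J. Matrix Anal. Appl.}, 29(2):656--659, 2007.
\bibitem{hh} P.~H\'eas and C.~Herzet. Low-rank approximation of linear maps. arXiv:1812.09042, 2018.
\bibitem{izenman} A.~J. Izenman. Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.}, 5(2):248--264, 1975.
\bibitem{lilim} Z.~Li and L.-H. Lim. Generalized matrix nearness problems. \emph{SIAM J. Matrix Anal. Appl.}, 44(4):1709--1730, 2023.
\bibitem{np} V.~Noferini and F.~Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.
\bibitem{ow} M.~L. Overton and R.~S. Womersley. Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices. \emph{Math. Program.}, 62:321--357, 1993.
\bibitem{rv} T.~Rudkiewicz and M.~Verbockhaven. On reduced rank regression. arXiv:2610.26051, 2026.
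\bibitem{schmidt} E.~Schmidt. Zur Theorie der linearen und nichtlinearen Integralgleichungen. I. Teil. \emph{Math. Ann.}, 63:433--476, 1907.
\bibitem{swz} C.~Schwab, J.~Westermann, and J.~Zech. Operator surrogates. arXiv:2610.18210, 2026.
\bibitem{sondermann} D.~Sondermann. Best approximate solutions to matrix equations under rank restrictions. \emph{Statistische Hefte}, 27(1):57--66, 1986.
\end{thebibliography}
\end{document}
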